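\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathbb{A}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Strict Feasibility Suffices to Stabilize Sampling-based Stochastic Data-driven Predictive Control with Near-optimal Variance Gain}
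\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sampling-based data-driven predictive controller of Teutsch, Kerz, Wollherr and Leibold for ARX systems with bounded disturbances. Its stability theorem needs a robustly stabilizing gain with terminal ingredients, a small probability that the shifted solution is infeasible, and many cost samples. We replace all three by strict feasibility of the origin. After linear constraints are added to the online quadratic program, the closed loop is exponentially input-to-state stable and robustly asymptotically stable in expectation on every compact subset of the interior of the original feasible region. This holds for all cost samples, uniformly in the disturbance distribution. A second quadratic program, whose construction is not explicit, attains up to any tolerance every variance gain that a causal controller can guarantee under the same constraints against time-varying data-consistent parameters. Examples show that the unmodified controller can destabilize the origin under the original hypotheses, and that neither strict feasibility nor the restriction to the interior can be dropped.
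\end{abstract}

\section{Introduction}
Data-driven predictive control (DPC) computes inputs from an optimal control problem (OCP) whose predictions are built from recorded trajectories. If unmeasured disturbances acted during the recording, a whole set of models explains the data. Teutsch, Kerz, Wollherr and Leibold \cite{source} treat this uncertainty by sampling. Their OCP is a quadratic program (QP) with sampled chance constraints, a sample average cost, and a robust first-step constraint that keeps it feasible. Their main theorem \cite[Thm.~2]{source} asserts, with a prescribed confidence, robust asymptotic stability in expectation (RASiE) \cite{mcallister}. It assumes a gain that quadratically stabilizes all consistent models, with a matching terminal cost and set. It also assumes a matrix inequality that limits the sampling error of the cost and the probability $\eps_{\mathrm f}$ that the shifted solution is infeasible.

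The condition on $\eps_{\mathrm f}$ goes back to offline-sampling model predictive control \cite[Prop.~13]{lorenzen}, \cite{mammarella}. Subsequent work adds online adaptation \cite{adaptive} or treats sub-Gaussian disturbances \cite{subgaussian}, with guarantees on feasibility and constraint satisfaction. Tube-based schemes such as \cite{arcari,wang} avoid $\eps_{\mathrm f}$ by tightening the constraints along the whole horizon, and they again require a common stabilizing linear gain. We know of no stability guarantee for the sampling-based scheme that dispenses with either $\eps_{\mathrm f}$ or the gain.

This paper dispenses with both. We assume only that the origin is strictly feasible: it lies in the interior of the constraints and stays robustly feasible for a slightly larger disturbance set. The first observation is that, for an ARX system, weighting the lags exponentially has the same effect as a small additional disturbance. An invariant set with some slack therefore yields a contractive set by a diagonal scaling, so stabilizability need not be assumed. The second is that the slack permits a dissipation inequality to be enforced at all noise levels by finitely many stored points and their rescaled copies.

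We use several classical ideas. Contractive sets and their relation to peak gains are developed in \cite{blanchini,shamma}, and they serve as Lyapunov functions for predictive control in \cite{grammatico}. For known undisturbed systems, \cite{darup} approximates invariant sets by contractive ones. Exponential weighting is standard in input-output theory \cite{desoer}. Splitting the state between an outer and an inner set is the principle of interpolating control \cite{nguyen13,nguyen15}, which starts from stabilizing linear laws. Our storage function is a stochastic minimax version of available storage \cite{willems}. The contributions are the following.

\begin{itemize}
\item[C1:] Under strict feasibility, one additional polyhedral constraint gives exponential input-to-state stability and RASiE on compact subsets of the interior of the feasible region. The constants are explicit and depend neither on the cost samples nor on the disturbance distribution (Theorem~\ref{th:iss}).
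\item[C2:] Under the same assumption, there is a QP that achieves RASiE and comes arbitrarily close to any variance gain attainable under the same constraints against time-varying consistent parameters (Theorem~\ref{th:gain}).
\item[C3:] Some modification of the controller of \cite{source} is necessary for such uniform guarantees (Proposition~\ref{prop:unstable}). On the boundary of the region, or without strict feasibility, they can be impossible for every controller (Proposition~\ref{prop:limits}).
\end{itemize}

\subsubsection*{Organization}
Section~\ref{sec:setup} recalls the setting, and Section~\ref{sec:sets} constructs contractive sets. Section~\ref{sec:method} states the controller and Section~\ref{sec:properties} its properties. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendix.

\subsubsection*{Notation}
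The Euclidean norm is $\|\cdot\|$, and $\|x\|_Q^2=x^\top Qx$. We write $\col$ for stacking and $\oplus$ for the Minkowski sum. Polytopes are compact. The gauge of a compact convex set $\Ss$ with $0\in\inte\Ss$ is $|x|_\Ss=\min\{t\ge0: x\in t\Ss\}$. The comparison classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning.

\section{Problem Setup \& Preliminaries}\label{sec:setup}
We first describe the system and the design of \cite{source}, and then the stability notion.

\subsection{System and Sampling-based Design}
Consider the ARX system
\begin{equation}\label{eq:arx}
y_k=\Theta z_k+d_k,\qquad z_k=\col(\xi_k,u_k),\qquad
\xi_k=\col(u_{k-T_{\mathrm p}},\dots,u_{k-1},y_{k-T_{\mathrm p}},\dots,y_{k-1}).
\end{equation}
Let $\pi$ be the projection $\pi\col(\xi,u)=\xi$. We say that $z$ lies \emph{over} $\pi z$. The extended state obeys
\begin{equation}\label{eq:ss}
\xi_{k+1}=F_\Theta z_k+Ed_k,\qquad F_\Theta=F_0+E\Theta,\qquad E=\col(0,I).
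\end{equation}
Here $F_0$ increases the lag of each entry by one, drops the oldest entries, and puts zero in the slot of the newest output.

The disturbances lie in a polytope $\D$ that contains the ball of radius $r>0$ about the origin. Such a ball exists whenever $\D$ supports a zero-mean density, as in \cite{source}. The matrix $\Theta$ is unknown. The recorded data, together with any prior bounds, confine it to the polytope $\A$ of consistent parameters \cite[Sec.~III]{source}. We use nothing else about the data.

A \emph{scenario} is a sequence $(\Theta_k,d_k)\in\A\times\D$, with $\Theta_k$ acting in place of $\Theta$ at time $k$. A random scenario is \emph{centered} if $\E{d_k\mid\Theta_0,d_0,\dots,d_{k-1},\Theta_k}=0$ for all $k$. The true plant with independent and identically distributed (iid) zero-mean disturbances is a special case. The stage cost is $\ell_k=\|y_k\|_Q^2+\|u_k\|_R^2$ with $Q,R\succ0$.

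The controller of \cite{source} applies $u_k=K\xi_k+v_0$, where $v=\col(v_0,\dots,v_{T_{\mathrm f}-1})$ solves
\begin{equation}\label{eq:ocp}
\min_v\ \hat J(\xi_k,v)\quad\text{s.t.}\quad\col(\xi_k,v)\in\F .
\end{equation}
The sample average cost $\hat J$ is quadratic and strictly convex in $v$. The polyhedron $\F$ comprises the hard input constraint, the sampled constraints, the first-step constraint, and membership of $\xi_k$ in a robust control invariant polytope $\X$, denoted $\mathbb C_\xi^\infty$ in \cite{source}. All samples are drawn offline, and we regard them as fixed. For us $K$ is arbitrary, and terminal ingredients are optional. Define the set of feasible state-input pairs
\[
\G=\{\col(\xi,K\xi+v_0):\col(\xi,v)\in\F\}.
\]

\begin{assumption}[Feasible design]\label{as:design}
The set $\G$ is a polytope with $0\in\inte\G$ and $\pi\G=\X$, and $F_\Theta\G\oplus E\D\subseteq\X$ for all $\Theta\in\A$.
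\end{assumption}

Apart from $0\in\inte\G$, this is what the construction in \cite[Sec.~V-A]{source} delivers. We call a deterministic causal controller \emph{admissible} if it keeps $z_k\in\G$ in every scenario. Put $\bar r=\max_{\xi\in\X}\|\xi\|$.

\subsection{Stability Notion}
\begin{definition}[Uniform RASiE, cf.\ \cite{mcallister}]\label{def:rasie}
A controller is \emph{uniformly RASiE} on a set of initial states if there are $\beta\in\mathcal{KL}$ and $\rho\in\mathcal K$ such that
\begin{equation}\label{eq:rasie}
\E{\|\xi_k\|}\le\beta(\|\xi_0\|,k)+\rho(\tr\Sigma)
\end{equation}
for all $\xi_0$ in this set, all $k\ge0$, all $\Theta\in\A$, and all iid zero-mean disturbances in $\D$, where $\Sigma$ is their covariance.
\end{definition}

In \cite{source}, \eqref{eq:rasie} is stated for one given distribution. Read literally, it then holds for every admissible controller, since one may take $\rho$ linear with $\rho(\tr\Sigma)=\bar r$. The content of RASiE thus lies in the uniformity and in the size of $\rho$.

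\begin{problem}
Add constraints to the QP \eqref{eq:ocp} so that it remains recursively feasible and becomes uniformly RASiE on as much of $\X$ as possible, with the smallest possible gain.
\end{problem}

\section{Contractive Sets from Invariant Sets}\label{sec:sets}
This section introduces our only further assumption and derives a contractive polytope from it.

\subsection{Feasibility Margin}
\begin{definition}[Invariant and contractive sets]
Let $\Hs$ be compact and convex with $0\in\Hs\subseteq\G$. Let $\sigma,\mu>0$ and $\lambda\in(0,1)$. The set $\Hs$ is \emph{$\sigma$-invariant} if $F_\Theta\Hs\oplus\sigma E\D\subseteq\pi\Hs$ for all $\Theta\in\A$. It is \emph{$(\lambda,\mu)$-contractive} if $0\in\inte\pi\Hs$ and
\[
F_\Theta\Hs\oplus(\lambda/\mu)E\D\subseteq\lambda\,\pi\Hs\qquad\text{for all }\Theta\in\A.
\]
\end{definition}

Let $\Hs$ be $(\lambda,\mu)$-contractive and $\Ss=\pi\Hs$. Multiplying the last inclusion by $\max\{b,\mu|d|_\D/\lambda\}$ gives
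\begin{equation}\label{eq:contract}
|F_\Theta z+Ed|_\Ss\le\max\{\lambda b,\mu|d|_\D\}\qquad\text{for all }b\ge0,\ z\in b\Hs,\ \Theta\in\A\text{ and }d.
\end{equation}
Let $\sigma^*$ be the supremum of all $\sigma$ for which a $\sigma$-invariant set exists. Since $\G$ is bounded and $1$-invariant, $1\le\sigma^*<\infty$.

\begin{assumption}[Margin]\label{as:margin}
$\sigma^*>1$.
\end{assumption}

By \emph{strict feasibility} we mean Assumptions~\ref{as:design} and~\ref{as:margin}.

\begin{remark}
Assumption~\ref{as:margin} excludes only the borderline case $\sigma^*=1$. It holds if the first-step constraint was computed for any enlarged set $(1+\eta)\D$, $\eta>0$. It also holds if a terminal set containing the origin is robustly invariant under $u=K\xi$ for such an enlarged set, and $\col(\xi,K\xi)\in\G$ on it. Section~\ref{sec:noquad} shows that it does not imply quadratic stabilizability.
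\end{remark}

\subsection{Weighting of the Lags}
For $\lambda\in(0,1)$, let $\Lambda$ be the diagonal matrix that multiplies the entries of $z_k$ dating from time $k-i$ by $\lambda^{-i}$, for $0\le i\le T_{\mathrm p}$. Define
\[
\chi=\max_{z\in\G}|\Lambda z|_\G,\qquad
\omega=\max_{z\in\G,\,\Theta\in\A}|\Theta(\Lambda-I)z|_\D .
\]
Both maxima are attained at vertices. As $\lambda\to1$, we have $\chi\to1$ and $\omega\to0$.

\begin{lemma}[Lag weighting]\label{lem:weight}
Let Assumption~\ref{as:design} hold. Let $\G_\sigma$ be $\sigma$-invariant with $0\in\inte\pi\G_\sigma$, and let $\omega<\sigma$. Then $\chi^{-1}\Lambda\G_\sigma$ is $(\lambda,\mu)$-contractive with $\mu=\lambda\chi/(\sigma-\omega)$.
\end{lemma}
\begin{proof}
Let $\Lambda_\xi$ be the block of $\Lambda$ with $\pi\Lambda=\Lambda_\xi\pi$. The matrix $F_0$ increases each lag by one, and $E$ writes into lag one. Hence $F_0\Lambda=\lambda\Lambda_\xi F_0$ and $E=\lambda\Lambda_\xi E$, so that
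\[
F_\Theta\Lambda z+Ed=\lambda\Lambda_\xi\bigl(F_\Theta z+E(d+\Theta(\Lambda-I)z)\bigr).
\]
For $z\in\G_\sigma$ and $d\in(\sigma-\omega)\D$ we have $d+\Theta(\Lambda-I)z\in\sigma\D$. The right-hand side then lies in $\lambda\Lambda_\xi\pi\G_\sigma=\lambda\pi\Lambda\G_\sigma$. Divide by $\chi$, and note that $\chi^{-1}\Lambda\G_\sigma\subseteq\G$.
\end{proof}

\begin{proposition}[Contractive polytope]\label{prop:polytope}
Under Assumption~\ref{as:design}, for every $\mu>1/\sigma^*$ there are $\lambda<1$ and a $(\lambda,\mu)$-contractive polytope. Under Assumption~\ref{as:margin} one can therefore take $\mu<1$.
\end{proposition}
\begin{proof}
Choose $1/\mu<\sigma<\sigma'$ and a $\sigma'$-invariant set $\G'$. The set $(1-t)\G'\oplus t\G$ is $((1-t)\sigma'+t)$-invariant. For small $t>0$ it is thus $\sigma$-invariant, and it contains the origin in its interior. For $\lambda_0$ close to one, Lemma~\ref{lem:weight} gives a $(\lambda_0,\mu_0)$-contractive set $\Hs_0$ with $\mu_0<\mu$.

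Fix $t'$ with $\max\{\lambda_0,\mu_0/\mu\}<t'<1$. As $t'\pi\Hs_0$ is a compact subset of $\inte\pi\Hs_0$, it lies in the convex hull of finitely many points of $\pi\Hs_0$. Choose a point of $\Hs_0$ over each of them, and let $\Hs$ be the convex hull of the chosen points and the origin. Then $\Hs\subseteq\Hs_0$ and $\pi\Hs\supseteq t'\pi\Hs_0$. So $\Hs$ is $(\lambda_0/t',\mu_0/t')$-contractive, and hence $(\lambda_0/t',\mu)$-contractive.
\end{proof}

The ARX structure matters here. A general state-space system may contain an integrator that neither input nor disturbance reaches, and then invariant sets do not yield contractive ones.

\section{Stabilized Sampling-based DPC}\label{sec:method}
We now constrain the first input by a mixture of $\G$ and a contractive set, and let the weight of $\G$ decay. Fix a $(\lambda,\mu)$-contractive polytope $\Hs$ with $\mu<1$. Put $\Ss=\pi\Hs$, and choose $L\ge1$ with $\X\subseteq L\Ss$. For $\xi_0\in\inte\X$ and a tuning parameter $M\ge1$, define
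\begin{equation}\label{eq:a}
\kappa=\frac{1-\max\{\lambda,\mu\}}2,\qquad\alpha=1-\frac\kappa L,\qquad
o_k=\frac{M|\xi_0|_\X}{1-|\xi_0|_\X}\,\alpha^k,\qquad a_k=\frac{o_k}{1+o_k}.
\end{equation}
A second scalar tracks the size $e_k$ of the smallest disturbance consistent with each new measurement:
\begin{equation}\label{eq:b}
b_0=0,\qquad b_{k+1}=\max\{\lambda b_k,\mu e_k\}+\kappa a_k,\qquad
e_k=\min_{\Theta\in\A}|y_k-\Theta z_k|_\D .
\end{equation}
The constraint added to \eqref{eq:ocp} is
\begin{equation}\label{eq:new}
\col(\xi_k,K\xi_k+v_0)\in a_k\G\oplus(1-a_k)b_k\Hs .
\end{equation}

\begin{algorithm}[h]
\caption{Stabilized Sampling-based Stochastic DPC}\label{alg}
\begin{algorithmic}[1]
\item[] \textbf{Offline phase:}
\STATE Compute $\F$ and $\hat J$ as in \cite{source}, with any positive number of cost samples.
\STATE Compute $\Hs$ from a $\sigma$-invariant set with $\sigma>1$ (Section~\ref{sec:sets}).
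\item[] \textbf{Online phase,} for $k=0,1,\dots$:
\STATE Solve \eqref{eq:ocp} with the additional constraint \eqref{eq:new}, and apply $u_k=K\xi_k+v_0$.
\STATE Measure $y_k$, and obtain $a_{k+1}$ and $b_{k+1}$ from \eqref{eq:a} and \eqref{eq:b}.
\end{algorithmic}
\end{algorithm}

With one auxiliary vector of the size of $z$, constraint \eqref{eq:new} is linear, so the OCP remains a QP. Computing $e_k$ is a linear program. The right-hand side of \eqref{eq:new} contains $a_k\G$. For $\xi_0\ne0$ and large $M$, the new constraint therefore initially removes at most a thin boundary layer of $\G$.

\section{Closed-loop Properties}\label{sec:properties}
The proofs in this section use only feasibility of the applied input, never its optimality. This is why the cost samples play no role.

\subsection{Recursive Feasibility}
\begin{theorem}[Recursive feasibility]\label{th:feas}
Let Assumptions~\ref{as:design} and~\ref{as:margin} hold, and let $\xi_0\in\inte\X$. In every scenario, the OCP of Algorithm~\ref{alg} is feasible at all times. In particular, the hard input constraint and all sampled constraints in $\F$ hold at all times.
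\end{theorem}
\begin{proof}
We show by induction that
\begin{equation}\label{eq:inv}
b_k\le1,\qquad\xi_k\in a_k\X\oplus(1-a_k)b_k\Ss .
\end{equation}
This holds for $k=0$ because $a_0\ge|\xi_0|_\X$. Given \eqref{eq:inv}, the right-hand side of \eqref{eq:new} contains a point over $\xi_k$ and is a subset of $\G$. By the definition of $\G$, the OCP is feasible.

Write the applied pair as $z_k=a_kz'+(1-a_k)z''$ with $z'\in\G$ and $z''\in b_k\Hs$. Let $\Theta$ attain the minimum in \eqref{eq:b}, and put $d=y_k-\Theta z_k$. Then $|d|_\D=e_k\le|d_k|_\D\le1$. Assumption~\ref{as:design} and \eqref{eq:contract} give
\[
\xi_{k+1}=a_k(F_\Theta z'+Ed)+(1-a_k)(F_\Theta z''+Ed)\in a_k\X\oplus(1-a_k)\max\{\lambda b_k,\mu e_k\}\Ss .
\]
By \eqref{eq:a}, $a_k-a_{k+1}=(1-\alpha)a_k(1-a_{k+1})$. Since $\X\subseteq L\Ss$, it follows that $a_k\X\subseteq a_{k+1}\X\oplus\kappa a_k(1-a_{k+1})\Ss$. Using $1-a_k\le1-a_{k+1}$, we obtain
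\begin{equation}\label{eq:step}
\xi_{k+1}\in a_{k+1}\X\oplus(1-a_{k+1})\bigl(\max\{\lambda b_k,\mu e_k\}+\kappa a_k\bigr)\Ss .
\end{equation}
The last bracket equals $b_{k+1}$ and is at most $\max\{\lambda,\mu\}+\kappa\le1$.
\end{proof}

\subsection{Robust Asymptotic Stability in Expectation}
The next result replaces \cite[Thm.~2]{source}. Let $\hat d_k=\max_{0\le i<k}\lambda^{k-1-i}|d_i|_\D$, with $\hat d_0=0$.

\begin{theorem}[Input-to-state stability and RASiE]\label{th:iss}
Let Assumptions~\ref{as:design} and~\ref{as:margin} hold. Choose any $\mu\in(1/\sigma^*,1)$, and take $\lambda$ and $\Hs$ from Proposition~\ref{prop:polytope}. For every $\xi_0\in\inte\X$, every scenario and all $k\ge0$, Algorithm~\ref{alg} yields
\begin{equation}\label{eq:iss}
|z_k|_\G\le2a_k+\mu\hat d_k .
\end{equation}
In every random scenario,
\begin{equation}\label{eq:ms}
\E{\|\xi_k\|^2}^{1/2}\le\frac{2\bar rM|\xi_0|_\X}{1-|\xi_0|_\X}\,\alpha^k+\frac{\bar r\mu}{r\sqrt{1-\lambda^2}}\,\sup_i\E{\|d_i\|^2}^{1/2}.
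\end{equation}
In particular, Algorithm~\ref{alg} is uniformly RASiE on every compact subset of $\inte\X$.
\end{theorem}
\begin{proof}
We claim that $b_k\le\mu\hat d_k+o_k$, which is clear for $k=0$. We have $e_k\le|d_k|_\D$, $a_k\le o_k$ and $\lambda+\kappa\le1-\kappa\le\alpha$. The claim at time $k$ thus implies
\[
b_{k+1}\le\mu\max\{\lambda\hat d_k,|d_k|_\D\}+(\lambda+\kappa)o_k\le\mu\hat d_{k+1}+o_{k+1}.
\]
By \eqref{eq:new} and $\Hs\subseteq\G$, we have $|z_k|_\G\le a_k+(1-a_k)b_k$. As $(1-a_k)o_k=a_k$, this proves \eqref{eq:iss}.

Next, $\|\xi_k\|\le\bar r|z_k|_\G$ and $\hat d_k^2\le r^{-2}\sum_{i<k}\lambda^{2(k-1-i)}\|d_i\|^2$. Minkowski's inequality gives \eqref{eq:ms}. On a compact subset of $\inte\X$, the first term of \eqref{eq:ms} is at most a constant times $\|\xi_0\|\alpha^k$, and \eqref{eq:rasie} follows.
\end{proof}

If the constraints may be relaxed arbitrarily slightly, the margin is automatic and the boundary of $\X$ is covered.

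\begin{corollary}[No margin, closed region]\label{cor}
Let only Assumption~\ref{as:design} hold, and let $\eta>0$. If $\F$, including its input constraint, is replaced by $(1+\eta)\F$, then Algorithm~\ref{alg} is uniformly RASiE on all of the original set $\X$.
\end{corollary}
\begin{proof}
The new set of feasible pairs is $(1+\eta)\G$, which is itself $(1+\eta)$-invariant. Both assumptions thus hold for the new design, and $\X$ is a compact subset of the interior of $(1+\eta)\X$.
\end{proof}

\subsection{Near-optimal Variance Gain}
The gain in \eqref{eq:ms} is explicit, but it does not exploit the zero mean of the disturbances. We now compare with all admissible controllers, which may be nonlinear and have unlimited memory.

\begin{definition}[Attainable variance gain]\label{def:gain}
A symmetric matrix $\Gamma$ is \emph{attainable} if there are an initial state $\bar\xi\in\X$, a controller admissible from $\bar\xi$, and a constant $\bar c$ such that, for all $N$ and all centered scenarios,
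\[
\sum_{k<N}\E{\ell_k}\le\bar c+\sum_{k<N}\E{d_k^\top\Gamma d_k}.
\]
\end{definition}

A \emph{table} is a set of state-input pairs of the form $\T=\{0\}\cup\T_0\cup\bigcup_{j\ge1}q^j\T_1$, where $\T_0,\T_1$ are finite and $q\in(0,1)$. Let $\hat z_k=\col(\hat\xi_k,\hat u_k)\in\T$ minimize $\|\hat\xi_k-\xi_k\|$, with ties broken in a fixed order. This is a finite search: by convexity, at most two powers of $q$ need checking for each element of $\T_1$. Consider the QP \eqref{eq:ocp} with the additional constraints
\begin{equation}\label{eq:box}
\col(\xi_k,u_k)\in a_k\G\oplus(1-a_k)\Hs,\qquad
\|u_k-\hat u_k\|_\infty\le c_0(\eps\|\xi_k\|+a_k),
\end{equation}
where $u_k=K\xi_k+v_0$ and $a_k$ is given by \eqref{eq:a}.

\begin{theorem}[RASiE with near-optimal variance gain]\label{th:gain}
Let Assumptions~\ref{as:design} and~\ref{as:margin} hold, let $\Gamma$ be attainable, and let $\eta>0$. There are a $(\lambda,\lambda)$-contractive polytope $\Hs$, a table $\T$, and constants $\eps,c_0,C>0$ and $\bar\alpha\in(0,1)$ with the following property. For every $\xi_0\in\inte\X$, the QP \eqref{eq:ocp}, \eqref{eq:box} is feasible at all times in every scenario, and in every centered scenario
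\begin{align}
\sum_{k<N}\E{\ell_k}&\le C\ln(1+o_0)+\sum_{k<N}\E{d_k^\top(\Gamma+\eta I)d_k}&&\text{for all }N,\label{eq:cost}\\
\E{\|\xi_k\|^2}&\le C\Bigl(o_0\bar\alpha^k+\sup_i\E{\|d_i\|^2}\Bigr)&&\text{for all }k.\label{eq:ms2}
\end{align}
In particular, this controller is uniformly RASiE on every compact subset of $\inte\X$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:storage} turns the controller that attains $\Gamma$ into a convex storage function on a contractive polytope. Appendix~\ref{app:table} reduces its dissipation inequality to a table. Appendix~\ref{app:gain} combines this with \eqref{eq:step} to prove the claims.
\end{proof}

\begin{remark}
Attainable matrices exist by \eqref{eq:iss} with $\xi_0=0$. Suppose that the stabilizing ingredients $K,P$ of \cite[Asm.~4]{source} exist, and that $u=K\xi$ is admissible from the origin. By convexity in $\Theta$, that assumption gives $\|\Theta z\|_Q^2+\|K\xi\|_R^2+\|F_\Theta z\|_P^2\le\|\xi\|_P^2$ for $z=\col(\xi,K\xi)$ and all $\Theta\in\A$. Hence $Q+E^\top PE$ is attainable, and \eqref{eq:cost} bounds the long-run average cost by $\tr((Q+E^\top PE+\eta I)\Sigma)$. The terms in $\eps_{\mathrm f}$ and in the sampling error that appear in the proof of \cite[Thm.~2]{source} are absent.
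\end{remark}

\begin{remark}
Theorem~\ref{th:gain} is an existence result, and we do not bound the size of the table. Its benchmark must cope with time-varying parameters in $\A$, as the first-step constraint does. A controller that learns a constant parameter online may do better.
\end{remark}

\section{Examples}\label{sec:examples}
Three analytic examples delimit the results. In each, the input and output are scalar and $\D=[-\bar d,\bar d]$.

\subsection{The Unmodified Controller Can Be Unstable}
\begin{proposition}[Need for a modification]\label{prop:unstable}
There is a family of instances, indexed by $\bar d\in(0,1/20]$, for which the following holds almost surely once the number of cost samples is large enough. The hypotheses of \cite[Thm.~2]{source} hold with $\eps_{\mathrm f}=0$ and with constants independent of $\bar d$. Yet for no $\bar d$ is the controller \eqref{eq:ocp} uniformly RASiE near the origin. Moreover, no single pair $\beta,\rho$ satisfies \eqref{eq:rasie} for all $\bar d$, even if each instance is run only with the distribution it was designed for.
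\end{proposition}
\begin{proof}
Let $T_{\mathrm p}=T_{\mathrm f}=1$ and $y_k=\theta_1u_{k-1}+0.9\,y_{k-1}+\theta_2u_k+d_k$, with $d_k$ uniform on $\D$. The true values are $\theta_1=0$ and $\theta_2=-1/2$. The coefficient $0.9$ and the bound $|\theta_1|\le0.01$ are prior knowledge, as permitted in \cite[App.~B]{source}.

Record data with $u_0=0$, $u_1=\bar d/2$ and $d_1=3\bar d/4$, followed by persistently exciting values with $|u_i|\le\bar d/8$ and $|d_i|\le\bar d/2$. The residual of a candidate parameter at $i=1$ is $\bar d(1-\theta_2)/2$, so consistency requires $\theta_2\in[-1,3]$. All later residuals are then at most $(0.5+3.5/8+0.005)\bar d<\bar d$ in magnitude. Parameter samples are therefore uniform on $[-0.01,0.01]\times[-1,3]$, and we use the same ones for all $\bar d$.

Impose $|u|\le1$ and $|y|\le1$ with direct constraint sampling. Take $K=0$, $Q=1$, $R=3$ and terminal weight $P=\operatorname{diag}(1,5)$. Let the terminal set and $\X$ be $[-1,1]^2$. This set is robustly invariant under $u=0$, since $0.91+\bar d<1$. The decrease condition of \cite[Asm.~4]{source} holds because $6(0.01^2+0.9^2/5)<1$. The candidate solution is $v=0$, which is always feasible, so $\eps_{\mathrm f}=0$.

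The cost $\hat J$ is the sample mean of $6(\Theta z)^2+4u^2$. It is positive definite in $z$, and comparison with $u=0$ gives a quadratic upper bound on its optimal value that is independent of $\bar d$ and of the samples. The matrix inequality of \cite[Thm.~2]{source} reads $\operatorname{diag}(c_{\mathrm S}I/2,\,3-c_{\mathrm S}c_u)\succ\tau T_j^b$ in the notation used there. Here $c_{\mathrm S}>0$, $c_{\mathrm S}c_u\le1$, the matrices $T_j^b$ are bounded, and $\tau\to0$ as the number of cost samples grows. So it eventually holds.

On a ball of radius $r_0$ about the origin, with $r_0$ independent of $\bar d$, the constraints are inactive and the control law is linear. We have $\E{\theta_2}=1$, $\E{\theta_2^2}=7/3$ and $\E{\theta_1\theta_2}=0$. By the law of large numbers, the law converges to $u_k=-0.3\,y_{k-1}$, for which the true closed loop has eigenvalues $0$ and $1.05$. Eventually there is thus a real eigenvalue $\gamma>1$ with a unit eigenvector $w$.

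Fix $k$ and start at $\xi_0=\gamma^{-k}r_0w/2$. Shrink the support of the disturbance to $\{0\}$, either for a fixed design or by letting $\bar d\to0$. Then $\E{\|\xi_k\|}\to r_0/2$ and $\tr\Sigma\to0$. So \eqref{eq:rasie} would give $r_0/2\le\beta(r_0,k)$ for all large $k$, which is impossible.
\end{proof}

The descent step in the proof of \cite[Thm.~2]{source} identifies the successor state of the true plant with the successors predicted by the sampled models. The example exploits the difference between them. Our assumptions hold in it, since $[-1,1]^2\times\{0\}$ is $(0.09/\bar d)$-invariant. A polytope that is $(\lambda,\mu)$-contractive for $\bar d=1/20$ is $(\lambda,20\bar d\mu)$-contractive for smaller $\bar d$. With $r=\bar d$, Algorithm~\ref{alg} thus satisfies \eqref{eq:ms} with constants independent of $\bar d$.

\subsection{The Interior and the Margin Are Needed}
\begin{proposition}[Limits for all controllers]\label{prop:limits}
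Let $T_{\mathrm p}=1$, $\A=\{0\}$, $\bar d\le1$, and
\[
\G=\{\col(u_-,y_-,u)\in[-1,1]^3:\ u\ge2u_--1,\ u\ge2y_--1\}.
\]
Then Assumption~\ref{as:design} holds with $\X=[-1,1]^2$.
\begin{itemize}
\item[(a)] If $\bar d<1$, Assumption~\ref{as:margin} holds. Every admissible controller started at $\col(1-\eta,0)$, $\eta\in[0,1]$, has $u_k\ge1-2^{k+1}\eta$.
\item[(b)] If $\bar d=1$, no admissible controller is uniformly RASiE on $\{0\}$, even if only disturbances with densities are considered.
\end{itemize}
\end{proposition}
\begin{proof}
The input $u=1$ is feasible on all of $[-1,1]^2$, and $y_k=d_k$. Hence $\G$ is $(1/\bar d)$-invariant. It contains the origin in its interior. Its constraints give $1-u_k\le2(1-u_{k-1})$, which proves (a). They also give $1-u_k\le2^j(1-d_{k-j})$ for $1\le j\le k$.

For (b), let $\eta\in(0,1/2)$. For each $j\ge1$, spread mass $\eta/(j(j+1))$ uniformly over $[1-2^{-j-1},1]$, and the same mass over its mirror image. Spread the remaining mass uniformly over $[-\eta,\eta]$. This density has zero mean and variance at most $3\eta$, and $\Pr[d\ge1-2^{-j-1}]\ge\eta/j$. Therefore $\Pr[u_k<1/2]\le\prod_{j\le k}(1-\eta/j)\to0$. So $\liminf_k\E{\|\xi_k\|}\ge1/2$ for arbitrarily small variance, contradicting \eqref{eq:rasie}.
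\end{proof}

By (a), boundary states may be impossible to stabilize, and states at distance $\eta$ from the boundary may need order $\ln(1/\eta)$ steps to move away from it. The term $2a_k$ in \eqref{eq:iss} falls below any fixed level within this order of steps.

\subsection{Strict Feasibility without Quadratic Stabilizability}\label{sec:noquad}
Let $\A$ consist of the models $y_k=\theta_1y_{k-1}+\theta_2y_{k-2}+\theta_3u_k+d_k$ with $|\theta_1|+|\theta_2|\le0.9$ and $\theta_3\in[0,1]$. Let $\bar d<0.1$ and $\G=\{z\in[-1,1]^5:|\Theta z|\le1-\bar d\ \ \forall\Theta\in\A\}$. The set $[-1,1]^4\times\{0\}$ is $(0.1/\bar d)$-invariant, so Theorems~\ref{th:feas}--\ref{th:gain} apply.

Suppose that some linear gain admitted a common quadratic Lyapunov function. Minimize it over the past inputs to obtain a positive definite form $V(y_{k-2},y_{k-1})$. This form decreases along all models with $\theta_3=0$. Averaging over the transitions $(0,1)\to(1,\pm0.9)$ gives $V(1,0)+0.81V(0,1)<V(0,1)$. The transition $(1,0)\to(0,0.9)$ gives $0.81V(0,1)<V(1,0)$. These inequalities are incompatible, so \cite[Asm.~4]{source} fails for every gain.

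\section{Conclusion}\label{sec:conclusion}
For ARX systems, strict feasibility of the sampling-based design is enough to stabilize it by additional linear constraints. The guarantee covers the interior of the original region and involves no stabilizing gain, terminal ingredient, infeasibility probability or sampling confidence. Every variance gain attainable against time-varying consistent parameters can be approached by a QP. Bounding the size of that QP remains open.

\appendices
\section{A Convex Storage Function}\label{app:storage}
Throughout the appendix, the hypotheses of Theorem~\ref{th:gain} hold and $\Gamma'=\Gamma+(\eta/2)I$. For $z=\col(\xi,u)$, put $\ell_\Theta(z)=\|\Theta z\|_Q^2+\|u\|_R^2$. In a centered scenario, $\E{\ell_k}=\E{\ell_{\Theta_k}(z_k)+\|d_k\|_Q^2}$. For a function $h$ with values in $[0,\infty]$, define
\[
\B_\Gamma h(z)=\sup_{\Theta\in\A}\ \sup_\nu\int\bigl(\ell_\Theta(z)+h(F_\Theta z+Ed)-d^\top(\Gamma-Q)d\bigr)\,\mathrm d\nu(d),
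\]
where $\nu$ ranges over the finitely supported zero-mean distributions on $\D$.

\begin{lemma}[Storage function]\label{lem:storage}
There are a $(\lambda,\lambda)$-contractive polytope $\Hs$, a constant $c$, and a convex function $h$ on the whole state space with $0\le h\le c\|\cdot\|^2$, such that the following holds. Over each $x\in\Ss=\pi\Hs$ there is $z(x)\in\Hs$ with $\|z(x)\|\le c\|x\|$ and $\B_{\Gamma'}h(z(x))\le h(x)$.
\end{lemma}
\begin{proof}
\emph{Step 1: a storage function for $\Gamma$.} On $\X$, define $V_0=0$ and
\[
V_{j+1}(x)=\min\{\B_\Gamma V_j(z):z\in\G,\ \pi z=x\}.
\]
Suprema and partial minimization over the compact convex set $\G$ preserve convexity and lower semicontinuity. So each $V_j$ is bounded, convex and lower semicontinuous, and the minima are attained. The point mass at $d=0$ shows that $V_1\ge V_0$. By monotonicity, $V_{j+1}\ge V_j$ for all $j$.

Run the controller of Definition~\ref{def:gain} for $N$ steps. At time $k$ we have $\B_\Gamma V_{N-1-k}(z_k)\ge V_{N-k}(\xi_k)$. Choose $\Theta_k$ and the conditional distribution of $d_k$ to attain the supremum on the left up to $1/N$. This defines a centered scenario on a finite tree. Telescoping gives $V_N(\bar\xi)\le\bar c+1$. Hence $V=\sup_jV_j$ is convex, lower semicontinuous, and finite at $\bar\xi$.

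Fix $x\in\X$, and let $z$ be a limit point of minimizers $z^j$ defining $V_{j+1}(x)$. For $j\ge i$ we have $\B_\Gamma V_i(z^j)\le V_{j+1}(x)\le V(x)$. Lower semicontinuity gives $\B_\Gamma V_i(z)\le V(x)$. Letting $i\to\infty$ gives $\B_\Gamma V(z)\le V(x)$.

Suppose that $V(x)<\infty$, and apply such inputs from $x$ with a fixed $\Theta$ and $d=0$. Then $V(\xi_{k+1})+\ell_k\le V(\xi_k)$, so $\ell_k\to0$ and hence $\xi_k\to0$. Lower semicontinuity yields $V(0)\le V(x)$.

Thus $h_0=V-V(0)$ is nonnegative and vanishes at the origin. Let $\Y_0$ be the convex set where it is finite. Over each $x\in\Y_0$ there is $z\in\G$ with $\B_\Gamma h_0(z)\le h_0(x)$. Since $0\in\inte\D$, every $d\in\D$ is an atom of some distribution $\nu$ as above. So all successors $F_\Theta z+Ed$ of this $z$ lie in $\Y_0$.

\emph{Step 2: a storage function with slack.} Take a $(\lambda_1,\mu_1)$-contractive polytope $\Hs_1$ with $\mu_1<1$ from Proposition~\ref{prop:polytope}. Put $\Ss_1=\pi\Hs_1$, $\bar\lambda=\max\{\lambda_1,\mu_1\}$ and
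\[
c_1=\frac{\max_{z\in\G,\,\Theta\in\A}\ell_\Theta(z)}{1-\lambda_1^2},\qquad
h_1=c_1|\cdot|_{\Ss_1}^2,\qquad\Gamma_1=Q+\frac{c_1\mu_1^2}{r^2}I .
\]
Over $x\in\Ss_1$, choose $z\in|x|_{\Ss_1}\Hs_1$. Then $\ell_\Theta(z)\le(1-\lambda_1^2)h_1(x)$. By \eqref{eq:contract}, all successors of $z$ lie in $\bar\lambda\Ss_1$, and $\B_{\Gamma_1}h_1(z)\le h_1(x)$.

\emph{Step 3: mixing.} Choose $t\in(0,1)$ with $(1-t)\Gamma+t\Gamma_1\preceq\Gamma'$. On $\Y=(1-t)\Y_0\oplus t\Ss_1$, define the finite convex function
\[
h(x)=\min\{(1-t)h_0(x_0)+th_1(x_1):\ x=(1-t)x_0+tx_1,\ x_0\in\X,\ x_1\in\Ss_1\}.
\]
The minimum is attained by compactness and lower semicontinuity. Take the pairs over the minimizers from Steps 1 and 2, and let $z(x)\in\G$ be their combination with weights $1-t$ and $t$. Its successors are the same combinations of their successors. Convexity of $\ell_\Theta$ and the definition of $h$ therefore give $\B_{\Gamma'}h(z(x))\le h(x)$. In particular, the input $u$ of $z(x)$ satisfies $\|u\|_R^2\le h(x)$, so $z(0)=0$.

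All these successors lie in the compact set $\Y'=(1-t)\overline{\Y}_0\oplus t\bar\lambda\Ss_1$, which contains the origin. Since $\Y'\oplus t(1-\bar\lambda)\Ss_1\subseteq\overline\Y$ and $\Y$ is convex, $\Y'\subset\inte\Y$. Choose a polytope $\Ss\subset\inte\Y$ with $\Y'\subset\inte\Ss$, and $\lambda<1$ with $\Y'\subseteq\lambda\Ss$. The polytope
\[
\Hs=\{z\in\G:\ \pi z\in\Ss,\ F_\Theta z+Ed\in\lambda\Ss\ \text{ for all }\Theta\in\A,\ d\in\D\}
\]
contains $z(x)$ for every $x\in\Ss$. Hence $\pi\Hs=\Ss$, and $\Hs$ is $(\lambda,\lambda)$-contractive.

As $\Ss$ is a compact subset of $\inte\Y$, the function $h$ has a Lipschitz constant $L_h$ on $\Ss$. Replace $h$ by $x\mapsto\min_{x'\in\Ss}(h(x')+L_h\|x-x'\|)$. This function is convex, unchanged on $\Ss$, and at most $L_h\|x\|$. Near the origin, $h(x)\le th_1(x/t)$. Thus $h\le c\|\cdot\|^2$ everywhere, and the bound on $z(x)$ follows from $\|u\|_R^2\le h(x)$.
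\end{proof}

\section{Reduction to a Table}\label{app:table}
A finite grid alone would leave an additive error in every step, which is incompatible with \eqref{eq:cost} for small noise. We avoid it by making the storage function self-similar near the origin.

Fix the objects of Lemma~\ref{lem:storage}. From now on, $c$ denotes constants that may change from line to line but do not depend on $\eps$. For a function $g$, write
\[
\Delta_g(z,\Theta,d)=\ell_\Theta(z)+g(F_\Theta z+Ed)-g(\pi z)-d^\top(\Gamma'-Q)d .
\]

\begin{lemma}[Table]\label{lem:table}
For all small $\eps>0$ there are a table $\T\subset\Hs$ and a Borel function $g$ with $0\le g\le c\|\cdot\|^2$ such that:
\begin{itemize}
\item[(i)] for every $x\in\Ss$, some $\hat z\in\T$ satisfies $\|\pi\hat z-x\|\le\eps\|x\|$;
\item[(ii)] for all $\hat z\in\T$, $z\in\G$, $\Theta\in\A$ and every zero-mean random vector $d$ in $\D$,
\[
\E{\Delta_g(z,\Theta,d)}\le c\bigl(\eps\|\pi\hat z\|^2+\eps\E{\|d\|^2}+\eps^{-1}\|z-\hat z\|^2\bigr).
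\]
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: a pointwise inequality.} Fix $x\in\Ss$ and $\Theta\in\A$. By Lemma~\ref{lem:storage}, the concave envelope on $\D$ of $d\mapsto\Delta_h(z(x),\Theta,d)$ is nonpositive at $0\in\inte\D$. A supergradient $w$ at this point satisfies
\begin{equation}\label{eq:point}
\Delta_h(z(x),\Theta,d)\le w^\top d\qquad\text{for all }d\in\D .
\end{equation}
The left-hand side is at least $-c(\|x\|^2+\|d\|^2)$. For $x\neq0$, taking $d$ opposite to $w$ with length $r\|x\|/\bar r$ gives $\|w\|\le c\|x\|$. For $x=0$, letting $d\to0$ gives $w=0$, and so
\begin{equation}\label{eq:zero}
h(Ed)\le d^\top(\Gamma'-Q)d\qquad\text{for all }d\in\D .
\end{equation}

\emph{Step 2: two matching scales.} For $s>0$, let $h^s(x)=s^{-2}h(sx)$. These functions are convex and lie between $0$ and $c\|\cdot\|^2$. On the ball of radius $t$ they are therefore Lipschitz with constant $ct$, uniformly in $s$. By the Arzel\`a--Ascoli theorem, they converge uniformly on the ball of radius $1/\eps$ along some sequence $s\to0$. Hence there are $s\le\eps^2$ and $q\le\eps$ with
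\begin{equation}\label{eq:match}
|h^s(x)-h^{qs}(x)|\le\eps\qquad\text{whenever }\|x\|\le1/\eps .
\end{equation}
For $x\ne0$, let $j(x)$ be the least $j\ge0$ with $\|x\|>q^{j+1}s$. Define
\[
g_j(x)=q^{2j}h(q^{-j}x),\qquad g(x)=g_{j(x)}(x),\qquad g(0)=0.
\]
Then $0\le g\le c\|\cdot\|^2$. We claim that
\begin{equation}\label{eq:near}
|g(x')-g_{j(x)}(x')|\le c\eps(\|x\|^2+\|x'\|^2)\qquad\text{if }x\ne0\text{ and }\|x'\|\le\|x\|/\eps .
\end{equation}
If $\|x'\|<\eps\|x\|$, both values are at most $c\eps^2\|x\|^2$. Otherwise $j(x)$ and $j(x')$ differ by at most one, since $q\le\eps$. If they are equal, there is nothing to prove. If they are $i$ and $i+1$ in some order, then $t=q^{i+1}s$ lies between $\|x\|$ and $\|x'\|$, and $\|x'\|/t\le1/\eps$. Moreover, $g_i(x')=t^2h^{qs}(x'/t)$ and $g_{i+1}(x')=t^2h^s(x'/t)$. So \eqref{eq:match} proves \eqref{eq:near}.

It follows that, for all $x$ and $x'$,
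\begin{equation}\label{eq:lip}
|g(x')-g(x)|\le c\bigl(\eps\|x\|^2+\eps^{-1}\|x'-x\|^2\bigr).
\end{equation}
Indeed, if $\|x'-x\|\ge\|x\|/2$, both values are at most $c\|x'-x\|^2$. Otherwise combine \eqref{eq:near}, the bound $|g_{j(x)}(x')-g_{j(x)}(x)|\le c\|x\|\|x'-x\|$, and Young's inequality.

\emph{Step 3: the table.} For small $\eps$, the ball of radius $s$ lies in $\Ss$. Choose finite $\eps qs$-nets inside the sets $\{x\in\Ss:\|x\|>qs\}$ and $\{x:qs<\|x\|\le s\}$. Let $\T_0$ and $\T_1$ be their respective images under $x\mapsto z(x)$. The resulting table lies in $\Hs$, since $\Hs$ is convex and contains the origin. It satisfies (i), and $\|\hat z\|\le c\|\pi\hat z\|$ on it.

\emph{Step 4: dissipation at table entries.} Let $\hat z\in\T$, $x=\pi\hat z$ and $\Theta\in\A$. If $x\ne0$, put $j=j(x)$. By construction, $\hat z=q^jz(q^{-j}x)$. Rescaling \eqref{eq:point} gives a vector $w$ with $\|w\|\le c\|x\|$ and
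\begin{equation}\label{eq:scaled}
\Delta_{g_j}(\hat z,\Theta,d)\le w^\top d\qquad\text{for all }d\in q^j\D .
\end{equation}
If $x=0$, put $w=0$. We show that
\begin{equation}\label{eq:all}
\Delta_g(\hat z,\Theta,d)\le w^\top d+c\eps(\|x\|^2+\|d\|^2)\qquad\text{for all }d\in\D .
\end{equation}
Let $x'=F_\Theta\hat z+Ed$, so that $\|x'-Ed\|\le c\|x\|$. The case $x=x'=0$ is trivial, and two cases remain.

Suppose that $x\ne0$ and $\|x'\|\le\|x\|/\eps$. Then $\|d\|\le c\|x\|/\eps$. If $j\ge1$, this gives $\|q^{-j}d\|\le cs/\eps\le r$ for small $\eps$. So $d\in q^j\D$, whether $j=0$ or not. Now \eqref{eq:all} follows from \eqref{eq:scaled} and \eqref{eq:near}.

Suppose instead that $\|x'\|>\|x\|/\eps$. For small $\eps$ we then have $\|x\|\le2\eps\|d\|$ and $\|d\|\le2\|x'\|$. Let $i=j(x')$. Either $i=0$ or $\|q^{-i}d\|\le2s\le r$, so $q^{-i}d\in\D$. The Lipschitz bound for $g_i$ and \eqref{eq:zero} give
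\[
g(x')\le g_i(Ed)+c\eps\|d\|^2\le d^\top(\Gamma'-Q)d+c\eps\|d\|^2 .
\]
Both $\ell_\Theta(\hat z)$ and $|w^\top d|$ are at most $c\eps\|d\|^2$, and $g(x)\ge0$. Thus \eqref{eq:all} holds again.

\emph{Step 5: other pairs.} Apply \eqref{eq:lip} at $x$ and at $x'$, and Young's inequality to $\ell_\Theta$. This gives
\[
\Delta_g(z,\Theta,d)-\Delta_g(\hat z,\Theta,d)\le c\bigl(\eps\|x\|^2+\eps\|d\|^2+\eps^{-1}\|z-\hat z\|^2\bigr).
\]
Adding \eqref{eq:all} and taking expectations proves (ii), since $w$ does not depend on $d$.
\end{proof}

\section{Proof of Theorem~\ref{th:gain}}\label{app:gain}
Take $\Hs$ from Lemma~\ref{lem:storage}, and $\T$ and $g$ from Lemma~\ref{lem:table}. We use the following consequence of Hoffman's error bound \cite{hoffman}. There is a constant $c$, depending only on the polytope $\Hs$, such that for all $\hat z\in\Hs$ and $x\in\pi\Hs$, some $z\in\Hs$ over $x$ satisfies $\|z-\hat z\|\le c\|x-\pi\hat z\|$.

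\emph{Feasibility.} Suppose that $\xi_k=a_kx'+(1-a_k)x$ with $x'\in\X$ and $x\in\Ss$, as is the case for $k=0$. Then $\|\xi_k-x\|\le ca_k$. By Lemma~\ref{lem:table}(i) and the choice of $\hat z_k$, both $\|\hat\xi_k-\xi_k\|$ and $\|\hat\xi_k-x\|$ are at most $\eps\|\xi_k\|+ca_k$. Choose $z''\in\Hs$ over $x$ by Hoffman's bound applied to $\hat z_k$, and choose any $z'\in\G$ over $x'$.

The pair $a_kz'+(1-a_k)z''\in\G$ lies over $\xi_k$, at distance at most $c(\eps\|\xi_k\|+a_k)$ from $\hat z_k$. Take $c_0$ to be this constant, which does not depend on $\eps$. The pair then satisfies \eqref{eq:box}, so the QP is feasible. For any feasible input, the derivation of \eqref{eq:step} with $b_k=1$ gives $\xi_{k+1}\in a_{k+1}\X\oplus(1-a_{k+1})\Ss$. This completes the induction.

\emph{Dissipation.} By \eqref{eq:box} and the above, $\|z_k-\hat z_k\|\le c(\eps\|\xi_k\|+a_k)$. Since $0\in\T$, we also have $\|\hat\xi_k\|\le2\|\xi_k\|$. Apply Lemma~\ref{lem:table}(ii) conditionally on the past and on $\Theta_k$. With a constant $c_2>0$ independent of $\eps$, we get
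\begin{equation}\label{eq:diss}
\E{\ell_k+g(\xi_{k+1})-g(\xi_k)}\le\E{d_k^\top(\Gamma'+c_2\eps I)d_k}+c_2\eps\E{\|\xi_k\|^2}+c_2a_k/\eps .
\end{equation}
The expression $W(\xi_k)=\sum_{i=1}^{T_{\mathrm p}}\bigl(1-\frac{i-1}{T_{\mathrm p}}\bigr)\ell_{k-i}$ is a positive definite quadratic form in $\xi_k$. For some $c_W>0$,
\[
W(\xi_{k+1})-W(\xi_k)=\ell_k-\frac1{T_{\mathrm p}}\sum_{i=1}^{T_{\mathrm p}}\ell_{k-i}\le\ell_k-c_W\|\xi_k\|^2 .
\]
Put $t=2c_2\eps/c_W$. Fix $\eps$ so small that $t<1$ and $\Gamma'+c_2\eps I\preceq(1-t)(\Gamma+\eta I)$. For $U=g+tW$, inequality \eqref{eq:diss} becomes
\begin{equation}\label{eq:lyap}
\E{U(\xi_{k+1})-U(\xi_k)}\le(1-t)\E{d_k^\top(\Gamma+\eta I)d_k-\ell_k}-c_2\eps\E{\|\xi_k\|^2}+c_2a_k/\eps .
\end{equation}

\emph{The two bounds.} The function $U$ lies between two positive multiples of $\|\cdot\|^2$. Since $\|\xi_0\|\le\bar ra_0$, the value $U(\xi_0)$ is at most a constant times $a_0$, and $a_0\le\ln(1+o_0)\le o_0$. Concavity of the logarithm gives
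\[
\ln(1+o_k)-\ln(1+o_{k+1})\ge\frac{o_k-o_{k+1}}{1+o_k}=(1-\alpha)a_k ,
\]
so $\sum_ka_k\le\ln(1+o_0)/(1-\alpha)$. Summing \eqref{eq:lyap} and dividing by $1-t$ proves \eqref{eq:cost}.

Dropping $\ell_k$ from \eqref{eq:lyap} and using $a_k\le o_0\alpha^k$ yields constants $\alpha'\in(0,1)$ and $C'$ with
\[
\E{U(\xi_{k+1})}\le\alpha'\E{U(\xi_k)}+C'\bigl(\E{\|d_k\|^2}+o_0\alpha^k\bigr).
\]
Iterating proves \eqref{eq:ms2} for any $\bar\alpha\in(\max\{\alpha,\alpha'\},1)$. On a compact subset of $\inte\X$, $o_0$ is at most a constant times $\|\xi_0\|$. Taking square roots in \eqref{eq:ms2} then gives \eqref{eq:rasie}. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{source} J.~Teutsch, S.~Kerz, D.~Wollherr, and M.~Leibold, ``Sampling-based stochastic data-driven predictive control under data uncertainty -- extended version,'' arXiv:2402.00681.
\bibitem{mcallister} R.~D. McAllister and J.~B. Rawlings, ``Nonlinear stochastic model predictive control: Existence, measurability, and stochastic asymptotic stability,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~3, 2023.
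\bibitem{lorenzen} M.~Lorenzen, F.~Dabbene, R.~Tempo, and F.~Allg\"ower, ``Stochastic MPC with offline uncertainty sampling,'' \emph{Automatica}, vol.~81, 2017; arXiv:1606.06056.
\bibitem{mammarella} M.~Mammarella \emph{et al.}, ``An offline-sampling SMPC framework with application to automated space maneuvers,'' arXiv:1803.01652, 2018.
\bibitem{adaptive} J.~Teutsch \emph{et al.}, ``Adaptive stochastic predictive control from noisy data: A sampling-based approach,'' arXiv:2409.01955, 2024.
\bibitem{subgaussian} J.~Teutsch and M.~Leibold, ``Stochastic data-driven predictive control of linear systems with sub-Gaussian disturbances using causal predictors,'' arXiv:2609.26416, 2026.
\bibitem{arcari} E.~Arcari, A.~Iannelli, A.~Carron, and M.~N. Zeilinger, ``Stochastic MPC with robustness to bounded parametric uncertainty,'' arXiv:2205.10275, 2022.
\bibitem{wang} C.~Wang and D.~Angeli, ``Tube-based robust data-driven predictive control for linear time-invariant systems,'' arXiv:2604.15252, 2026.
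\bibitem{blanchini} F.~Blanchini, ``Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions,'' \emph{IEEE Trans. Autom. Control}, vol.~39, no.~2, 1994.
\bibitem{shamma} J.~S. Shamma, ``Optimization of the $\ell^\infty$-induced norm under full state feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~41, no.~4, 1996.
\bibitem{grammatico} S.~Grammatico and G.~Pannocchia, ``Linear model predictive control based on polyhedral control Lyapunov functions: Theory and applications,'' arXiv:1208.2429, 2012.
\bibitem{darup} M.~Schulze Darup and M.~Cannon, ``On the computation of $\lambda$-contractive sets for linear constrained systems,'' arXiv:1606.02919, 2016.
\bibitem{desoer} C.~A. Desoer and M.~Vidyasagar, \emph{Feedback Systems: Input-Output Properties}. Academic Press, 1975.
\bibitem{nguyen13} H.-N. Nguyen, P.-O. Gutman, S.~Olaru, and M.~Hovd, ``Implicit improved vertex control for uncertain, time-varying linear discrete-time systems with state and control constraints,'' \emph{Automatica}, vol.~49, no.~9, 2013.
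\bibitem{nguyen15} H.-N. Nguyen, S.~Olaru, P.-O. Gutman, and M.~Hovd, ``Constrained control of uncertain, time-varying linear discrete-time systems subject to bounded disturbances,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~3, 2015.
\bibitem{willems} J.~C. Willems, ``Dissipative dynamical systems, part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, 1972.
\bibitem{hoffman} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, 1952.
\end{thebibliography}

\end{document}
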